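# Adaptive piecewise linear relaxations of subnetworks: a linear-time scheme with relative tolerances for nonconvex multiobjective network design at bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multiobjective design problems in which $n$ components, each with an arbitrary nonconvex mixed-integer set of operating points, are coupled by Kirchhoff's laws. For treewidth $\tau$ and $k$ additive nonnegative objectives, we compute plans that match every feasible plan within a factor $1+\varepsilon$ in all objectives. Each returned plan satisfies Kirchhoff's laws exactly after its flows and potential differences are changed by a relative amount $\varepsilon$. Here zeros stay zero, and nonzero values below a floor $2^{-\lambda}$ may change by $\varepsilon2^{-\lambda}$. The method needs $n((\tau+k)\lambda/\varepsilon)^{O(\tau+k)}$ arithmetic operations and feasibility tests on single components. Under the exponential time hypothesis, each of $\tau$, $\lambda$ and $1/\varepsilon$ must have an exponent linear in $\tau$. For meshed gas and low-voltage supply networks of fixed treewidth, with one source and no feed-in, this yields rigorous enclosures of the nondominated set in nearly linear time. They have a prescribed width for all but a prescribed fraction of the pressure and voltage limits.

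**Keywords** Mixed-integer nonlinear programming · Multiobjective optimization · Enclosure · Piecewise linear relaxation · Treewidth · Energy supply networks

**Mathematics Subject Classification** 90C11 · 90C26 · 90C29 · 90C35 · 68W25

## 1 Introduction

Planning an energy supply network means choosing pipes, cables and building technologies under conflicting goals such as cost and emissions. The choices are largely discrete and the flow laws are nonconvex. Link and Volkwein [14] compute enclosures of the nondominated set of such problems by refining piecewise linear relaxations only where necessary. They prove finite termination, and they observe that the coarsest relaxation already suffices for their largest network.

Two questions remain. First, every step solves a mixed-integer linear program for the whole network, so there is no useful bound on the effort as the network grows. Second, as in the single objective method [3], a point is accepted as feasible once all nonlinear terms have a small error. The effect of these errors on the network as a whole is not controlled.

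We answer both questions for networks of bounded treewidth. Instead of single terms, we relax whole subnetworks by unions of polyhedra in the space of their boundary flows and potentials. The main result is Theorem 5.3. It approximates the entire nondominated set, for additive nonnegative objectives, with
$$n\,\big((\tau+k)\lambda/\varepsilon\big)^{O(\tau+k)}$$
operations. Kirchhoff's laws are kept exactly, and each component is operated within a *relative* tolerance $\varepsilon$, down to the floor $2^{-\lambda}$. Components may be arbitrary, provided that feasibility can be tested for each of them separately. Theorem 5.4 gives matching conditional lower bounds.

For supply networks with one source and no feed-in, Theorem 6.3 removes the tolerance from the physical laws. Only the limits on the pressure and voltage drops are exceeded, by a factor of at most $1+\varepsilon$. Corollary 6.4 turns this into enclosures whose upper bounds come from exactly feasible designs.

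The closest earlier result is due to Bienstock and Muñoz [2]; see also [6] for radial power networks. They approximate polynomial network problems of bounded treewidth by linear programs. After scaling, every constraint, including the flow balance, is met up to an absolute tolerance. In a supply network one consumer draws about $1/n$ of the total flow. The tolerance must then be below $1/n$, and the size bound becomes $n^{\Omega(\tau)}$. Our bound is polynomial in the logarithm $\lambda$ of the range of magnitudes, which removes the treewidth from the exponent of $n$. Lampis [13] achieved such a saving for several graph problems by geometric rounding, where the stored numbers are sums of nonnegative terms. In a meshed network a small flow can be the difference of two large ones, and rounding destroys it.

The new ingredient is Lemma 4.3. It aligns each polyhedron with a cut tree and a spanning forest of the current partial plan. The polyhedron is then thin in the directions in which cancellation matters, and yet only few polyhedra can occur. We combine this with known tools: the tree clustering of [8], the composition of cut functions from [10], and the rounding of objectives from [17].

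Section 2 states the problem. Section 3 decomposes the network, and Sect. 4 constructs the relaxations. The algorithm and the lower bounds follow in Sect. 5. Section 6 treats supply networks, and Sect. 7 concludes.

## 2 Notations and definitions

We write $[k]=\{1,\dots,k\}$ and $e=(1,\dots,1)^\top$, and compare vectors componentwise. For a vector $b$ and an index set $S$ let $b(S)=\sum_{i\in S}b_i$. All constants in $O(\cdot)$ are absolute.

Let $G=(V,A)$ be a directed multigraph without isolated nodes. The *excess* $\operatorname{ex}_q(v)$ of a flow $q\in\mathbb R^A$ is its inflow minus its outflow at $v$. A potential $u\in\mathbb R^V$ has the *tension* $(\nabla u)_a=u_j-u_i$ on $a=(i,j)$. Kirchhoff's laws define the subspace of *states*
$$\mathcal K=\{(q,\nabla u)\mid \operatorname{ex}_q=0,\ u\in\mathbb R^V\}.$$

The arcs are partitioned into *components* $A_1,\dots,A_n$. Fix an integer $\lambda\ge1$. After scaling, component $c$ has a set of operating points
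$$R_c\subseteq[-1,1]^{2|A_c|}\times\big(\{0\}\cup[2^{-\lambda},1]\big)^k .$$
A point $(z_c,y_c)\in R_c$ lists the flows and tensions on $A_c$ and the contributions to the objectives. A *plan* $x$ selects an operating point for every component. We put $z(x)=(z_c)_c$ and $f(x)=\sum_cy_c$, and consider
$$\min f(x)\quad\text{s.t.}\quad x\in R_1\times\dots\times R_n,\quad z(x)\in\mathcal K. \tag{MOP}$$

Supplies, demands and bounds on potentials are expressed by arcs to a ground node. Different energy carriers are different connected parts of $G$, and a component may couple them. The real and imaginary parts of an alternating current network can be treated as two carriers. Integer decisions are internal to the sets $R_c$.

**Definition 2.1** Let $\omega(0)=0$ and $\omega(s)=\max\{|s|,2^{-\lambda}\}$ for $s\ne0$. A vector $z'$ is *$\eta$-close* to $z$ if $|z'_j-z_j|\le\eta\,\omega(z_j)$ for all $j$. A plan $x$ is *$\eta$-feasible* if some state is $\eta$-close to $z(x)$.

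In such a state no flow is lost at any node, and a closed pipe carries nothing. Given the plan, the state can be found from one feasible circulation problem and one feasible potential problem.

The *structure graph* has node set $V$. Two nodes are adjacent if both are ends of arcs of the same component.

**Assumption 2.2**

1. We are given a tree decomposition of the structure graph with width at most $\tau$, where $\tau\ge2$, and with $O(\tau n)$ bags. Each component has at most $\tau$ arcs and is assigned to a bag containing all its nodes.
2. For a component $c$ and a product of intervals, an oracle returns a point of $R_c$ in this product or reports that there is none. The intervals need not be closed.

We count oracle calls, comparisons and arithmetic operations on real numbers. If $R_c$ is described by a bounded number of quadratic constraints in a bounded number of continuous and binary variables, an oracle call is a semialgebraic problem of constant size [1].

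Finally, we recall the notion of an enclosure [7, 14]. Let $\mathcal N$ be the nondominated set of a problem. Finite sets $L,U\subseteq\mathbb R^k$ define an *enclosure* if
$$\mathcal N\subseteq E(L,U):=(L+\mathbb R^k_+)\cap(U-\mathbb R^k_+).$$
Its *width* $w(E)$ is the maximum of $\min_i(u_i-\ell_i)$ over all $\ell\in L$ and $u\in U$ with $\ell\le u$, or zero if there is no such pair.

Suppose that all feasible images lie in the interior of a box $B$, and let $N$ be a finite set of them. The *local upper bounds* of the minimal points of $N$ form a set $U(N)\subseteq B$ with two properties [7, 12]: $\mathcal N\subseteq U(N)-\mathbb R^k_+$, and no $y\in N$ and $u\in U(N)$ satisfy $y<u$. For fixed $k$ this set is computable in time polynomial in $|N|$.

## 3 Clusters and traces

For $T\subseteq[n]$, let $A_T$ be the set of arcs of the components in $T$ and let $V_T$ be the set of their ends. The *boundary* of $T$ is $\partial T=V_T\cap V_{[n]\setminus T}$. Put $p=3(\tau+1)$. The following construction is a variant of [8].

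**Lemma 3.1** *With $\tau^{O(1)}n$ operations one can build a binary hierarchy of subsets of $[n]$, called clusters, with root $[n]$ and the following properties.*

1. *The singletons have rank $0$. Every other cluster is the disjoint union of two children of smaller rank.*
2. *A cluster $T$ of rank $h$ satisfies $|T|\le2^h$ and $|\partial T|\le p$.*
3. *There are $O(0.9^h\tau n)$ clusters of rank $h$.*

*Proof* By duplicating bags we may assume that the decomposition tree has maximum degree three and that each bag has at most one component assigned to it. There are still $O(\tau n)$ bags.

We contract the tree in rounds. In each round, take a maximal matching among the edges that have an end of degree at most two, and contract it. The maximum degree remains at most three. If the current tree has $m\ge2$ vertices, more than $m/2$ of them have degree at most two. Each of these is matched or adjacent to a matched vertex. A matched edge accounts for at most five vertices in this way. So at least $m/10$ edges are contracted.

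After round $h$, every vertex represents a connected group of at most $2^h$ bags. The components assigned to the group form a cluster, if there are any. Its rank is the first round after which it appears. This gives (1), (3) and $|T|\le 2^h$.

A node of $\partial T$ lies in a bag inside the group and in a bag outside. Hence it lies in the inner bag of one of the at most three tree edges leaving the group, and $|\partial T|\le p$. Boundaries are updated by counting, for each boundary node, its incident arcs inside the cluster. The work per round decreases geometrically. □

A *partial plan* on $T$ selects operating points for the components in $T$. A *partial state* is a pair $(q,u)\in\mathbb R^{A_T}\times\mathbb R^{V_T}$ whose excess vanishes outside $\partial T$. Its *trace* is the restriction of $(\operatorname{ex}_q,u)$ to $\partial T$. All traces lie in
$$W_T=\{(b,\pi)\in\mathbb R^{\partial T}\times\mathbb R^{\partial T}\mid b(\partial T)=0\}.$$
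For the root this space is a single point.

**Definition 3.2** For a partial plan $x$ on $T$, let $\Gamma_T(x,\eta)$ be the set of traces of the partial states $(q,u)$ for which $(q,\nabla u)$ is $\eta$-close to $z(x)$.

Let $T$ have children $T_1,T_2$. Points $(b^1,\pi^1)\in W_{T_1}$ and $(b^2,\pi^2)\in W_{T_2}$ are *compatible* if $\pi^1=\pi^2$ on $\partial T_1\cap\partial T_2$ and $b^1+b^2$ vanishes outside $\partial T$. Here $b^1$ and $b^2$ are extended by zero. Restricting $b^1+b^2$ and the common potential to $\partial T\subseteq\partial T_1\cup\partial T_2$ gives a point of $W_T$. We write $Q_1*Q_2$ for the set of points obtained from compatible pairs in $Q_1\times Q_2$.

Since $V_{T_1}\cap V_{T_2}=\partial T_1\cap\partial T_2$, partial states on $T$ are exactly the pairs of partial states with compatible traces. Therefore
$$\Gamma_T(x^1\cup x^2,\eta)=\Gamma_{T_1}(x^1,\eta)*\Gamma_{T_2}(x^2,\eta). \tag{1}$$

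## 4 Piecewise linear relaxations of subnetworks

Fix a partial plan $x$ on a cluster $T$, and let $\hat q_a$ and $\hat t_a$ be its flows and tensions. Regard $(V_T,A_T)$ as an undirected graph with capacities $\omega(\hat q_a)$ and lengths $\omega(\hat t_a)$.

- For $S\subseteq\partial T$, let $\kappa(S)$ be the minimum capacity of a cut $(X,V_T\setminus X)$ with $X\cap\partial T=S$.
- For $i,j\in V_T$, let $\rho(i,j)\in[0,\infty]$ be their distance.

These numbers bound the traces. They also measure how much a trace can be corrected inside the cluster.

**Lemma 4.1** *Let $\eta\le1$, $\delta>0$ and $(b,\pi)\in\Gamma_T(x,\eta)$.*

1. *We have $|b(S)|\le2\kappa(S)$ and $|\pi_i-\pi_j|\le2\rho(i,j)$ for all $S\subseteq\partial T$ and $i,j\in\partial T$.*
2. *Suppose that $(\bar b,\bar\pi)\in W_T$ satisfies, for all such $S,i,j$,*
$$|\bar b(S)|\le\delta\kappa(S),\qquad|\bar\pi_i-\bar\pi_j|\le\delta\rho(i,j). \tag{2}$$
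*Then $(b+\bar b,\pi+\bar\pi)\in\Gamma_T(x,\eta+\delta)$.*

*Proof* Let $(q,u)$ be a partial state as in Definition 3.2. Then $|q_a|\le2\omega(\hat q_a)$ and $|(\nabla u)_a|\le2\omega(\hat t_a)$. Summation over a minimum cut and along a shortest path gives the first claim.

For the second claim, extend $\bar b$ by zero to $V_T$. Its total is zero. By (2), for each $X\subseteq V_T$ the number $|\bar b(X)|$ is at most $\delta$ times the capacity of the cut of $X$. The max-flow min-cut theorem gives a flow $\bar q$ with excess $\bar b$ and $|\bar q_a|\le\delta\omega(\hat q_a)$.

On the connected parts that meet $\partial T$ define
$$\bar u_v=\min_{i\in\partial T}\big(\bar\pi_i+\delta\rho(i,v)\big),$$
and put $\bar u=0$ elsewhere. By (2), $\bar u$ extends $\bar\pi$. The triangle inequality gives $|(\nabla\bar u)_a|\le\delta\omega(\hat t_a)$. Thus $(q+\bar q,u+\bar u)$ is the required partial state. □

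We now replace the many conditions (2) by few coordinates. By the Gomory–Hu theorem for a set of terminals ([9], [18, Sect. 15.4]), there is a tree on $\partial T$ with the following property. If its edge $\{i,j\}$ is deleted and $S_{ij}$ is the side containing $i$, then
$$\kappa(S_{ij})=\min\{\kappa(S)\mid i\in S,\ j\notin S\}. \tag{3}$$
Choose such a tree. Also choose a minimum spanning forest of the graph on $\partial T$ whose edges are the pairs at finite distance, weighted by $\rho$.

**Definition 4.2** To each tree edge $\{i,j\}$ assign the linear form $b(S_{ij})$ and the scale $\kappa(S_{ij})$. To each forest edge $\{i,j\}$ assign the form $\pi_i-\pi_j$ and the scale $\rho(i,j)$. Denote the forms by $\varphi_l$ and their scales by $s_l$. Let $\bar s_l$ be $s_l$ rounded down to a power of two, with $\bar s_l=0$ if $s_l=0$. For $0<\delta\le1$, the *$\delta$-cells of $x$* are the polyhedra
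$$Q=\Big\{\zeta\in W_T\ \Big|\ m_l\frac{\delta\bar s_l}{p}\le\varphi_l(\zeta)\le(m_l+1)\frac{\delta\bar s_l}{p}\ \text{ for all }l\Big\},$$
where the $m_l$ are integers with $|m_l|\le4p/\delta+1$. The *label* of $Q$ consists of the forms, the rounded scales and the integers $m_l$.

The label determines the set $Q$. If there are no forms, the only cell is $W_T$.

**Lemma 4.3** *Let $T$ be a cluster of rank $h$, and let $\eta\le1$.*

1. *The $\delta$-cells of $x$ cover $\Gamma_T(x,\eta)$.*
2. *A $\delta$-cell of $x$ that meets $\Gamma_T(x,\eta)$ is contained in $\Gamma_T(x,\eta+\delta)$.*
3. *Taken over all partial plans on $T$, the number of labels is at most $(\tau\lambda(h+1)/\delta)^{O(\tau)}$.*

*Proof* On $\Gamma_T(x,\eta)$ we have $|\varphi_l|\le2s_l\le4\bar s_l$ by Lemma 4.1. This proves the first claim.

Let $(\bar b,\bar\pi)$ be the difference of two points of a cell, so that $|\varphi_l(\bar b,\bar\pi)|\le\delta s_l/p$ for all $l$. By Lemma 4.1 it suffices to verify (2).

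Since $\bar b(\partial T)=0$, the vector $\bar b$ is the excess of a flow on the tree. This flow has absolute value $|\bar b(S_{ij})|\le\delta\kappa(S_{ij})/p$ on the edge $\{i,j\}$. Fewer than $p$ tree edges leave a given set $S$. Each of them satisfies $\kappa(S_{ij})\le\kappa(S)$, by (3) and the symmetry of $\kappa$ under complements. Hence $|\bar b(S)|\le\delta\kappa(S)$.

If $\rho(i,j)<\infty$, the forest contains a path from $i$ to $j$ with fewer than $p$ edges. By minimality of the forest, each of them has weight at most $\rho(i,j)$. Summation along the path gives $|\bar\pi_i-\bar\pi_j|\le\delta\rho(i,j)$. This proves the second claim.

There are $p^{O(p)}$ choices of a tree and a forest with oriented edges, and there are fewer than $2p$ forms. A nonzero scale lies in $[2^{-\lambda},\tau2^h]$, since $\omega\le1$ on $[-1,1]$ and $|A_T|\le\tau2^h$. So each rounded scale has $O(\lambda+h+\log\tau)$ possible values. Each $m_l$ has $O(p/\delta)$ values. □

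The second claim is the reason why partial plans may be discarded. If two of them have a common cell that meets the traces of each, then either one can produce every point of that cell, at the price of $\delta$ more tolerance.

**Remark 4.4** Cells can be computed without looking inside the cluster. For $x=x^1\cup x^2$, with cut functions $\kappa_1$ and $\kappa_2$, we have
$$\kappa(S)=\min\{\kappa_1(X\cap\partial T_1)+\kappa_2(X\cap\partial T_2)\mid X\subseteq\partial T_1\cup\partial T_2,\ X\cap\partial T=S\}.$$
The boundary distances are obtained by a shortest path computation on $\partial T_1\cup\partial T_2$. A tree with (3) is found by trying all trees. We store a partial plan by two pointers, together with $f(x)$, $\kappa$ and the boundary distances. Joining two partial plans and finding the new forms then takes $\tau^{O(\tau)}+O(k)$ operations.

## 5 General scheme

Let $0<\varepsilon<1$. A cluster of rank $h$ is relaxed with accuracy $\delta_h$, and its accumulated error will be $\eta_h$, where
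$$\delta_h=\frac{\varepsilon}{6(h+1)^2},\qquad\eta_h=\delta_0+\sum_{j=0}^h\delta_j\le\frac\varepsilon2 .$$
Thus fine relaxations are used only for the few clusters of high rank.

For single components we use a partition $\mathcal I$ of $[-1,1]$. Split $(0,2^{-\lambda}]$ and each $(2^{-j},2^{-j+1}]$, $j\in[\lambda]$, into $\lceil1/\delta_0\rceil$ equal half-open parts. Add their negatives and $\{0\}$. Then $|\mathcal I|=O(\lambda/\varepsilon)$, and
$$|s-s'|\le\delta_0\,\omega(s)\quad\text{whenever $s,s'$ lie in the same part.} \tag{4}$$

---

**Algorithm 1** Approximating the nondominated set by relaxations of subnetworks

**Require:** (MOP), tolerance $\varepsilon$, the hierarchy of Lemma 3.1

For every cluster $T$, in order of increasing rank $h$, build a table $\mathcal D(T)$ as follows.

1. If $T=\{c\}$, call the oracle on every product of $2|A_c|+k$ parts of $\mathcal I$. Each returned point $x$ gives the candidate $(Z,x)$ with $Z=\Gamma_T(x,\delta_0)$.
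2. Otherwise let $T_1,T_2$ be the children. Each pair $(Q_1,x^1)\in\mathcal D(T_1)$, $(Q_2,x^2)\in\mathcal D(T_2)$ gives the candidate $(Z,x)=(Q_1*Q_2,\ x^1\cup x^2)$.
3. For every candidate $(Z,x)$ and every $\delta_h$-cell $Q$ of $x$ with $Q\cap Z\neq\emptyset$, form a key from the label of $Q$ and the numbers $\lfloor\log_{1+\delta_h}f_i(x)\rfloor$, $i\in[k]$, where $\log0=-\infty$. Insert $(Q,x)$ into $\mathcal D(T)$ unless this key is already present.

**return** the plans in $\mathcal D([n])$

---

The next two lemmas show that the cells in $\mathcal D(T)$ form a relaxation with error $\eta_h$.

**Lemma 5.1** *If $T$ has rank $h$ and $(Q,x)\in\mathcal D(T)$, then $\emptyset\ne Q\subseteq\Gamma_T(x,\eta_h)$.*

*Proof* We use induction on $h$. Every candidate satisfies
$$Z\subseteq\Gamma_T(x,\eta_h-\delta_h). \tag{5}$$
For $h=0$ this holds by definition. For $h>0$ it follows from the induction hypothesis and (1), because both children have rank at most $h-1$. An inserted cell meets $Z$, so Lemma 4.3(2) applies. □

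**Lemma 5.2** *Let $x^*$ be a feasible plan with $z(x^*)=(q^*,\nabla u^*)$. For a cluster $T$ of rank $h$, let $x^*_T$ be its restriction to $T$, and let $\zeta_T$ be the trace of the restriction of $(q^*,u^*)$. Then some $(Q,x)\in\mathcal D(T)$ satisfies*
$$\zeta_T\in Q\quad\text{and}\quad f(x)\le\exp(\eta_h)f(x^*_T).$$

*Proof* Again we use induction. We first find a candidate $(Z,x')$ with $\zeta_T\in Z$ and $f(x')\le\exp(\eta_h-\delta_h)f(x^*_T)$. For $h=0$, take the point returned for the product that contains $x_T^*$, and use (4). For $h>0$, combine the entries given by the induction hypothesis. The traces $\zeta_{T_1}$ and $\zeta_{T_2}$ are compatible and yield $\zeta_T$.

By (5) and Lemma 4.3(1), some $\delta_h$-cell $Q$ of $x'$ contains $\zeta_T$. So the pair $(Q,x')$ is examined in Step 3. The stored entry with the same key has the same cell, and its plan $x$ satisfies $f(x)\le(1+\delta_h)f(x')$. □

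**Theorem 5.3** *Let Assumption 2.2 hold. Every plan returned by Algorithm 1 is $\varepsilon$-feasible. For every feasible plan $x^*$, some returned plan $x$ satisfies $f(x)\le(1+\varepsilon)f(x^*)$. The number of operations and oracle calls is at most*
$$n\,\big((\tau+k)\lambda/\varepsilon\big)^{O(\tau+k)}.$$
*The plans are returned as objective vectors with pointers, and each can be written out in $O((\tau+k)n)$ steps.*

*Proof* At the root, $\Gamma_{[n]}(x,\eta)\neq\emptyset$ means that $x$ is $\eta$-feasible. The first two claims thus follow from Lemmas 5.1 and 5.2, since $\exp(\varepsilon/2)\le1+\varepsilon$.

At rank $h$ a nonzero objective value lies in $[2^{-\lambda},2^h]$. Together with Lemma 4.3(3), this bounds the number of keys by
$$\big(\tau\lambda(h+1)/\varepsilon\big)^{O(\tau+k)}. \tag{6}$$
Bounds of the same form hold for the number of oracle calls, candidates and cells.

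The test $Q\cap Z\ne\emptyset$ concerns a linear system with $O(\tau)$ variables and $O(\tau)$ constraints. Its variables are the two child traces or, at rank zero, the partial state itself. A minimal face of a nonempty polyhedron is the solution set of some of its constraints taken as equations. So the test can be decided in $2^{O(\tau)}$ operations. By Remark 4.4, the total work for one cluster is therefore also of the form (6).

Let the integer $m=O(\tau+k)$ be the exponent in this bound. By Lemma 3.1(3), the total work is at most
$$O(\tau n)\,(\tau\lambda/\varepsilon)^m\sum_{h\ge0}0.9^h(h+1)^m .$$
Since $(h+1)^m\le m!\binom{h+m}{m}$, the sum is at most $m!\,10^{m+1}$. □

In particular, the vectors $f(x)/(1+\varepsilon)$ form a rigorous lower bound set for (MOP), and an empty output proves infeasibility. We next show that the form of the running time cannot be improved.

**Theorem 5.4** *Assume the exponential time hypothesis. Let $k=1$, let the sets $R_c$ be finite lists, and let $I$ be the input length. No algorithm with the two guarantees of Theorem 5.3 runs in time $I^{O(1)}$ multiplied by any one of*
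$$g(\tau,\varepsilon)\,\lambda^{o(\tau)},\qquad g(\tau,\lambda)\,(1/\varepsilon)^{o(\tau)},\qquad\tau^{o(\tau)}(\lambda/\varepsilon)^{O(\tau)},$$
*where $g$ is a computable function.*

*Proof* In the instances below, all flows are zero and all objective contributions are one.

Under the hypothesis, the existence of a clique of size $\tau$ in a graph on $[m]$ cannot be decided in time $g(\tau)m^{o(\tau)}$ [4]. Take nodes $o,v_1,\dots,v_\tau$ and numbers $t_1,\dots,t_m$. For $i<j$ introduce a component with arcs $(o,v_i)$ and $(o,v_j)$. Its admissible tensions are the pairs $(t_a,t_b)$ with $a$ adjacent to $b$. We use either

- $t_a=2^{-a}$, $\lambda=m$ and $\varepsilon=1/4$, or
- $t_a=\frac12+\frac a{2m}$, $\lambda=1$ and $\varepsilon=\frac1{5m}$.

In both cases the intervals $[(1-\varepsilon)t_a,(1+\varepsilon)t_a]$ are disjoint. A clique gives a feasible plan. In an $\varepsilon$-feasible plan, all components containing $v_i$ use the same index for it, so the plan gives a clique. Hence the output is nonempty if and only if a clique exists. This excludes the first two bounds.

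Now consider a graph on $[m]\times[m]$. Under the hypothesis, the existence of a clique with one vertex in each row cannot be decided in time $2^{o(m\log m)}$ [15]. Take nodes $o_1,\dots,o_m,v_1,\dots,v_m$. One component prescribes the tension $1/m$ on all arcs $(o_l,o_{l+1})$. For $i<j$, a further component has the $2m$ arcs $(o_l,v_i)$ and $(o_l,v_j)$. For each edge $\{(i,a),(j,b)\}$ it admits the tensions of the potential
$$u(o_l)=l/m,\qquad u(v_i)=a/m,\qquad u(v_j)=b/m .$$
Let $\tau=2m$, $\lambda=\lceil\log_2m\rceil$ and $\varepsilon=1/2$. In a state that is $\varepsilon$-close to a plan, the potentials of the $o_l$ are distinct and zero tensions are exact. So the components again agree on the index of each $v_i$, and the output decides the clique problem. The third bound would be $2^{o(m\log m)}$. □

**Remark 5.5** Kirchhoff's laws cannot be replaced by arbitrary linear equations unless P = NP. Given integers $a_1,\dots,a_n$, consider components $(z_i,z_i')\in\{(1,0),(0,1)\}$ with
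$$z_i+z_i'=z_{i+1}+z_{i+1}'\quad(i<n),\qquad\sum_ia_i(z_i-z_i')=0 .$$
The graph joining equations that share a component has treewidth at most two. In an exact solution that is $\frac12$-close to a plan, all nonzero entries are equal. Thus such a solution exists if and only if the numbers $a_i$ can be split into two sets of equal sum.

## 6 Application to the multiobjective design of energy supply networks

We consider networks of the type studied in [14]. A simple street graph has $n$ vertices, a source $s$ and a given tree decomposition of width at most $\tau$. It carries a gas network and an electricity network. A *design* makes two kinds of choices.

- For each street and each carrier, it selects no line or one of a bounded number of line types, with resistance $\beta_a>0$.
- For each vertex $v\neq s$, it selects a technology, which determines a demand $d_v\ge0$ for each carrier. The options may form any mixed-binary quadratically constrained set of bounded description.

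Each choice contributes to the $k$ objectives. There is no feed-in apart from the source.

For one carrier, let $u_v$ be the drop of pressure or voltage from $s$ to $v$. The physical laws are $u_s=0$ and
$$(\nabla u)_a=\beta_aq_a|q_a|^{r-1}\ \text{ on built lines},\qquad \operatorname{ex}_q(v)\,(1-\sigma u_v)=d_v\ \text{ for }v\ne s. \tag{7}$$
For gas we take $r=2$ and $\sigma=0$, which is the Darcy–Weisbach law. For electricity we take $r=1$, and $\sigma$ is the reciprocal of the source voltage. This is Ohm's law with constant power loads. A design is *feasible for the limit $\theta$* if, for both carriers, (7) has a solution with $0\le u_v\le\theta$ for all $v$.

We choose units in which the largest limit of interest is $1$ and the total demand for each carrier is always at most $1/2$. We assume $\sigma\le1/4$. The voltage range from 440 down to 360 used in [14] gives $\sigma=2/11$. Let $M\ge2$ be such that all resistances are at most $M$ and all nonzero demands and objective contributions lie in $[1/M,1]$.

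We need two estimates for a connected network of built lines with at most $n$ nodes. For prescribed excesses $g_v\ge0$, $v\ne s$, the first equation in (7) has a unique solution with $u_s=0$ [5]. We denote its drops by $\Phi_\beta(g)$. Clearly $\Phi_\beta(cg)=c^r\Phi_\beta(g)$ for $c\ge0$. The first estimate is the usual comparison principle with an error term.

**Lemma 6.1** *Let $(q,u)$ and $(q',u')$ have excesses $g\le g'$ outside $s$, and let $u_s=u_s'=0$. Suppose that on every line their absolute residuals in the first equation of (7) sum to at most $\xi$. Then $u_v\le u_v'+n\xi$ for all $v$. In particular, $\Phi_\beta$ is monotone and nonnegative. Moreover, a positive maximum of $\Phi_\beta(g)$ is attained at a node with $g_v>0$.*

*Proof* Suppose that the first claim fails. Then two consecutive nonnegative values of $u-u'$ differ by more than $\xi$. Let $X$ be the set of nodes above this gap, so $s\notin X$. Orient all lines of the cut into $X$. On each of them $(\nabla u)_a-(\nabla u')_a>\xi$, and hence $q_a>q_a'$. This gives $g(X)>g'(X)$, a contradiction.

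For the last claim, let $X$ be the set of maximizers. Every line of its cut carries positive flow into $X$, so $g(X)>0$. □

Cycles can amplify errors in the resistances. For linear laws a logarithmic effect of this kind is known from random walks [11]. The following bound suffices for our purpose. Its proof uses an exponential test function, in the spirit of Moser's method [16].

**Lemma 6.2** *Let $0<\delta\le1/8$ and $|\ln(\tilde\beta_a/\beta_a)|\le\delta$ for all lines. Put $u=\Phi_\beta(g)$ and $\tilde u=\Phi_{\tilde\beta}(g)$, and assume $\tilde u_v\le2$ for all $v$. Then every node with $g_v>0$ satisfies*
$$u_v\le\tilde u_v+64\,\delta\ln\Big(\frac{3\sum_{j\neq s}g_j}{g_v}\Big).$$

*Proof* Let $q,\tilde q$ be the flows and $t,\tilde t$ the tensions. Fix a line and omit its index. We claim that
$$(t-\tilde t)(q-\alpha\tilde q)\ge-64\delta^2\,\tilde q\,\tilde t\quad\text{for all }\alpha\in[1+\delta,1+3\delta]. \tag{8}$$
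Note that $\tilde q\tilde t\ge0$. With $c=(\tilde\beta/\beta)^{1/r}$, the flow $c\tilde q$ causes the tension $\tilde t$ under the resistance $\beta$. So $t-\tilde t$ has the sign of $q-c\tilde q$. The left side of (8) can thus be negative only if $q$ lies strictly between $c\tilde q$ and $\alpha\tilde q$. In that case $|q-\alpha\tilde q|\le4\delta|\tilde q|$ and $|\ln(q/(c\tilde q))|\le4\delta$. The latter gives
$$|t-\tilde t|\le(\exp(8\delta)-1)|\tilde t|\le16\delta|\tilde t|,$$
and (8) follows.

Put $\mu=1/(64\delta)$ and $\alpha(\tilde u)=1+\delta(3-\tilde u)$. Interpolate $u$ and $\tilde u$ linearly along the line, parametrized by $[0,1]$ from tail to head. The function $\exp(\mu(u-\tilde u))\,(q-\alpha(\tilde u)\tilde q)$ has the derivative
$$\exp(\mu(u-\tilde u))\,\big[\mu(t-\tilde t)(q-\alpha(\tilde u)\tilde q)+\delta\,\tilde q\,\tilde t\,\big],$$
which is nonnegative by (8). Now sum its increments over all lines. Both flows have excess $g_v$ at $v\ne s$ and $-\sum_{j\ne s} g_j$ at $s$. We obtain
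$$\sum_{v\ne s}g_v\,\big(\alpha(\tilde u_v)-1\big)\exp\big(\mu(u_v-\tilde u_v)\big)\le3\delta\sum_{j\neq s}g_j .$$
Since $\alpha(\tilde u_v)-1\ge\delta$, the assertion follows. □

**Theorem 6.3** *For the supply networks above, let $\theta\in[1/4,1]$ and $0<\varepsilon<1$. With*
$$n\,\big((\tau+k)\log(nM)/\varepsilon\big)^{O(\tau+k)}$$
*operations and oracle calls one can compute a set of designs with the following properties. Each of them is feasible for the limit $(1+\varepsilon)\theta$, under the exact laws (7). For every design $x^*$ that is feasible for $\theta$, one of them satisfies $f(x)\le(1+\varepsilon)f(x^*)$.*

*Proof* We first write the problem in the form (MOP). Take one copy of the street graph per carrier. Each street of each copy is a component. Either its flow is zero and its tension is arbitrary in $[-1,1]$, or it obeys the law of a line type.

In each copy add a return arc $(v,s)$ for every $v\ne s$. The two return arcs of a vertex form a component. On each of them, the flow $\hat g_v$ and the tension $-\hat u_v$ must satisfy $\hat g_v(1-\sigma\hat u_v)=d_v$ and $0\le\hat u_v\le\theta$, with the demands of a common technology. There are $O(\tau n)$ components. Doubling the bags and adding both copies of $s$ gives a decomposition of width at most $2\tau+3$.

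Physical flows run towards larger drops. They are therefore acyclic and bounded by the total withdrawal, which is at most $2/3$. Hence every design that is feasible for $\theta$ gives a feasible plan.

Apply Theorem 5.3 with $\lambda=\lceil\log_2(nM)\rceil$ and tolerance $\eta=c_0\varepsilon/\ln M$, where $c_0>0$ is a small absolute constant. This gives the running time and the bound on the objectives. It remains to show that the design of an $\eta$-feasible plan is feasible for $(1+\varepsilon)\theta$.

Fix a carrier and a state that is $\eta$-close to the plan. Let $\tilde q$ be its line flows, $g$ its return flows and $\tilde u$ its potential, with $\tilde u_s=0$. Since $\hat g_v$ is zero or at least $1/M\ge2^{-\lambda}$, we have
$$|g_v-\hat g_v|\le\eta\hat g_v,\qquad|\tilde u_v-\hat u_v|\le\eta .$$
Lines that are not built carry no flow. So a part of the built network that is not connected to $s$ has $g=0$ and hence $d=0$. There we set all flows and drops to zero. From now on we consider the part containing $s$.

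On a built line we can write
$$\tilde q_a=(1+\alpha_a)\hat q_a+\xi_a,\qquad(\nabla\tilde u)_a=(1+\alpha_a')\hat t_a+\xi_a',$$
with $|\alpha_a|,|\alpha'_a|\le\eta$ and $|\xi_a|,|\xi'_a|\le\eta2^{-\lambda}$. Put $\tilde\beta_a=\beta_a(1+\alpha_a')(1+\alpha_a)^{-r}$. Then $|\ln(\tilde\beta_a/\beta_a)|\le4\eta$ and $\tilde\beta_a\le2M$. The map $q\mapsto q|q|^{r-1}$ has Lipschitz constant at most $4$ on $[-2,2]$. So the state satisfies the line law for $\tilde\beta$ with residual at most
$$(8M+1)\eta2^{-\lambda}\le9\eta/n .$$
Lemma 6.1 gives $\Phi_{\tilde\beta}(g)_v\le\hat u_v+10\eta\le2$ for $v\ne s$. The nonzero $g_v$ are at least $1/(2M)$, and their sum is at most $1$. Put $\gamma=\varepsilon/24$. For small $c_0$, Lemma 6.2 with $\delta=4\eta$ yields
$$\Phi_\beta(g)_v\le\hat u_v+\gamma\quad\text{and}\quad\hat g_v\le(1+\gamma)g_v\qquad\text{whenever }d_v>0. \tag{9}$$

Finally, we restore the exact demands. On the box $[0,(1+4\gamma)g]$ define
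$$\Psi(g')_v=\frac{d_v}{1-\sigma\Phi_\beta(g')_v}\quad\text{if }d_v>0,$$
and $\Psi(g')_v=0$ otherwise. For gas, $\Psi(g')=\hat g$ lies in the box by (9). For electricity, monotonicity and (9) give
$$\Phi_\beta(g')_v\le(1+4\gamma)(\hat u_v+\gamma)\le\hat u_v+6\gamma .$$
Since $\sigma/(1-\sigma\hat u_v)\le1/3$, the denominator is at least $(1-\sigma\hat u_v)(1-2\gamma)$. Hence
$$\Psi(g')_v\le\frac{1+\gamma}{1-2\gamma}\,g_v\le(1+4\gamma)g_v .$$
In both cases $\Psi$ is a monotone map of the box into itself. By Tarski's theorem it has a fixed point, which gives a solution of (7). By (9) and Lemma 6.1, all its drops are nonnegative and at most
$$(1+4\gamma)^2(\theta+\gamma)\le(1+4\gamma)^3\theta\le(1+\varepsilon)\theta .\qquad\square$$

Let $B=[z^\ell,z^u]$, with $z^\ell\le0$, contain the objective vectors of all designs in its interior. As in the computations of [14], we measure widths relative to the edge lengths of $B$.

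**Corollary 6.4** *Fix $\tau$ and $k$, and let $\varepsilon_{\rm encl},\nu\in(0,1)$. For every limit $\theta\in[1/2,1]$, an enclosure $E(L,U(N))$ of the nondominated set can be computed with*
$$n\cdot\operatorname{poly}\big(\log(nM),1/\varepsilon_{\rm encl},1/\nu\big)$$
*operations and oracle calls. The set $N$ consists of images of designs that are exactly feasible for $\theta$. The width is below $\varepsilon_{\rm encl}$ for all $\theta$ outside a subset of $[1/2,1]$ of relative measure at most $\nu$.*

*Proof* Put $\varepsilon=\frac\nu4(\varepsilon_{\rm encl}/2)^k$ and apply Theorem 6.3 twice. From the run with limit $\theta$, take the vectors $f(x)/(1+\varepsilon)$ as $L$. From the run with limit $\theta/(1+\varepsilon)$, take the vectors $f(x)$ as $N$. The theorem shows that the latter designs are feasible for $\theta$ and that $E(L,U(N))$ is an enclosure. The root has rank $O(\log(\tau n))$. By (6), the computation of $U(N)$ therefore stays within the stated bound.

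To estimate the width, scale $B$ to unit edge lengths. Then $0\le f\le e$. Let $P(\theta)$ be the set of points $y\in B$ with $y\ge f(x)$ for some design $x$ that is feasible for $\theta$. Its volume $F(\theta)\in[0,1]$ is nondecreasing in $\theta$.

Suppose that $u-\ell\ge\varepsilon_{\rm encl}e$ for some $\ell\in L$ and $u\in U(N)$. Consider any $y$ with
$$\ell+\varepsilon e<y<\ell+(\varepsilon_{\rm encl}-\varepsilon)e .$$
Then $y\in B$ and $y\ge(1+\varepsilon)\ell$, so $y\in P((1+\varepsilon)\theta)$. If $y$ belonged to $P(\theta/(1+\varepsilon))$, some point of $N$ would be at most $y+\varepsilon e<u$. This is impossible for a local upper bound. Hence
$$F(\theta+\varepsilon)-F(\theta-\varepsilon)\ge(\varepsilon_{\rm encl}-2\varepsilon)^k\ge(\varepsilon_{\rm encl}/2)^k .$$
The integral of the left side over $[1/2,1]$ is at most $2\varepsilon$. So this inequality holds on a set of measure at most $2\varepsilon/(\varepsilon_{\rm encl}/2)^k=\nu/2$. □

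## 7 Conclusion

At fixed treewidth, number of objectives, accuracy and range of magnitudes, the nondominated set of a nonconvex network design problem can be approximated with a constant amount of work per component. Kirchhoff's laws remain exact, and the tolerances on the components are relative down to a chosen floor. For single-source supply networks, the tolerances can be moved entirely into the drop limits at a polylogarithmic cost, which leads to rigorous enclosures.

The results are theoretical. The worst-case tables are large, and we have not implemented the method. Theorem 5.3 also covers feed-in and compressors, but Sect. 6 does not. For such networks, suitable conditions under which an $\varepsilon$-feasible plan is close to an exactly feasible one remain to be found.
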